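# Which Recursive Fréchet Mean Estimators Are Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fréchet mean of manifold-valued data can be approximated cheaply by merging observations in pairs along geodesics. Sequential merging is consistent, and Wang and Soto recently stated the same for the balanced tree of their Recursive Fréchet Mean Estimator (RFME). We show that this statement fails on every manifold that is not flat, and we replace it with a necessary and sufficient condition. To each weighted binary tree we attach an explicit index, and we bound the worst-case risk above and below by powers of it. With equal weights, consistency holds exactly when a vanishing fraction of the observations is merged directly with another observation. Depth $\log_2 n+\omega(1)$ is then necessary and sufficient. No choice of weights attains risk $O(1/n)$ without polynomial depth. We overcome this barrier by extrapolating along a few geodesics, which gives a tree of depth $n^{o(1)}$ and risk $O(1/n)$. In nonpositive curvature its risk is at most $(\sigma^2+o(1))/n$, matching Sturm's bound for the sequential estimator.

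## 1 INTRODUCTION

An average of vectors can be computed in any order: partial averages may be formed on separate machines and combined without loss. For directions, rotations and shapes, the role of the average is played by the Fréchet mean [Karcher, 1977]. The Fréchet mean of two points lies on the geodesic between them, so it is natural to estimate the mean of many points by repeated pairwise merging. On a curved space this operation is not associative, and the order of the merges matters.

The sequential order is well understood. Sturm [2003] proved that the inductive mean has mean squared error at most $\sigma^2/n$ in spaces of nonpositive curvature. Related stochastic algorithms were analyzed on manifolds by Arnaudon et al. [2012], and on spheres by Salehian et al. [2015] under the name incremental Fréchet Mean Estimator (iFME). Brunel and Serres [2025] and Boukhateb et al. [2026] obtained $1/n$ rates under positive upper curvature bounds, the latter for all radii that guarantee a unique mean. All of these procedures take $n-1$ consecutive steps.

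Much less is known about parallel orders. Barycenters defined recursively from midpoints, such as that of Es-Sahib and Heinich [1999], need not equal the Fréchet mean. Brunel and Serres [2025] analyze a two-level parallel estimator for symmetric distributions. They point out its bias in the absence of symmetry and ask whether aggregating parallel runs helps under a fixed time budget. Wang and Soto [2026] propose RFME, which merges along a balanced tree. They state that it is unbiased and weakly consistent, with no symmetry assumption (their Theorems 3.2 and 3.3).

In this paper, we determine exactly which weighted trees are consistent (Theorem 3.2). The criterion is combinatorial and is the same on every non-flat manifold. RFME violates it, while trees that are only slightly deeper satisfy it and converge almost surely (Corollary 3.3). We then construct a tree estimator that attains the rate of the sequential results above with depth $n^{o(1)}$ in place of $n-1$ (Theorem 4.1).

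Several tools come from earlier work. We use the convex function of Kendall [1991] throughout. Our bias expansion is in the spirit of the small-dispersion expansion of Pennec [2019] for the empirical Fréchet mean; the new difficulty is to make the remainder uniform over all trees. Richardson–Romberg extrapolation is an established way to remove bias in stochastic approximation [Frikha and Huang, 2014, Dieuleveut et al., 2020]. Durmus et al. [2021] give a first-order bias expansion on manifolds, and Zhang et al. [2013] use bias correction in Euclidean distributed estimation.

Section 2 collects the geometric background. Section 3 proves the consistency criterion, and Section 4 presents the extrapolated estimator. Section 5 gives examples and Section 6 discusses limitations. Two longer arguments are placed in the appendices.

## 2 BACKGROUND

### 2.1 RIEMANNIAN MANIFOLDS

Let $\mathcal M$ be a complete smooth Riemannian manifold with distance $d$ and curvature tensor $R$. Our sign convention makes $\langle R(x,y)y,x\rangle$ the sectional curvature for orthonormal $x,y$. We work under the support condition of Wang and Soto [2026].

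**Assumption 2.1.** The sectional curvature is at most $\kappa>0$, and the data lie in a closed ball $B$ with center $o$ and radius $0<r<\frac12\min\{\operatorname{inj}\mathcal M,\pi/\sqrt\kappa\}$.

Nonpositive curvature is covered by taking $\kappa$ small. Unless stated otherwise, constants $c,C>0$ depend only on $\mathcal M$ and $B$.

Write $\alpha_t(x,y)=\exp_x(t\log_xy)$, with a measurable choice of $\log_xy$ where it is not unique. The ball $B$ is convex and is a CAT($\kappa$) space, and $\alpha$ is smooth near $[0,1]\times B\times B$.

We use the following theorem [Kendall, 1991; Yokota, 2016, Theorem A]. There are $h\in(0,\cos^2(\sqrt\kappa r))$ and an even integer $p\ge2$ such that, with

$$\Psi(x,y)=\frac{1-\cos(\sqrt\kappa\, d(x,y))}{\cos(\sqrt\kappa\, d(o,x))\cos(\sqrt\kappa\, d(o,y))-h},\qquad \Phi=\Psi^{p/2},$$

the function $\Phi$ is jointly convex on $B\times B$:

$$\Phi(\alpha_t(x,y),\alpha_t(x',y'))\le(1-t)\Phi(x,x')+t\,\Phi(y,y'),\qquad t\in[0,1].\tag{1}$$

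We choose $h,p$ so that this also holds on a slightly larger ball. Both functions are smooth, with $\Psi\asymp d^2$ and $\Phi\asymp d^p$.

### 2.2 FRÉCHET MEAN

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $B$. The function $F(y)=\frac12\mathbb E\,d^2(y,X)$ has a unique minimizer $\mu$, which is the only point of $B$ satisfying $\mathbb E\log_\mu X=0$ [Afsari, 2011]. Put $\sigma^2=\mathbb E\,d^2(\mu,X)$ and $H=\operatorname{Hess}F(\mu)$.

A tilde denotes normal coordinates at $\mu$. Thus $\tilde X=\log_\mu X$ and $\tilde\alpha_t(x,y)=\log_\mu\alpha_t(\exp_\mu x,\exp_\mu y)$. Define $G_t$ by

$$\tilde\alpha_t(x,y)=(1-t)x+ty+t(1-t)G_t(x,y).\tag{2}$$

The last term is smooth and vanishes when $x=0$, $y=0$, $t=0$ or $t=1$. Since $\log_\mu B$ is star-shaped,

$$|G_t(x,y)|\le C|x||y|\qquad\text{for }x,y\in\log_\mu B,\ t\in(0,1).\tag{3}$$

### 2.3 INCREMENTAL AND RECURSIVE ESTIMATORS

The iFME is given by $\hat\mu_1=X_1$ and $\hat\mu_j=\alpha_{1/j}(\hat\mu_{j-1},X_j)$. RFME first merges adjacent pairs until the number of points is a power of two, and then merges in pairs layer by layer. In both, a partial estimate is weighted by the number of observations it contains.

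## 3 WEIGHTED MERGE TREES

A *weighted tree* $T$ is a deterministic rooted binary tree whose leaves $1,\dots,n$ carry weights $w_i>0$ summing to one. For a node $v$, let $W_v$ be the total weight of the leaves below $v$, and let $w_v^*$ be the largest of these weights. Set $Y_i=X_i$ at the leaves. At a node $v$ with children $a,b$, set

$$Y_v=\alpha_{t_v}(Y_a,Y_b),\qquad t_v=W_b/W_v.$$

The estimator $\hat\mu_T$ is the value at the root. Every tree with fixed parameters $t_v\in[0,1]$ has this form once branches of weight zero are deleted. The depth of $T$ is its parallel running time.

Sums over $v$ run over internal nodes, and $a,b$ always denote the children of $v$. With $w^*=\max_iw_i$, define the index

$$\chi(T)=w^*+\sum_v\frac{w_a^*\,w_b^*}{W_v}.$$

Since $\alpha_t(x,y)=\alpha_{1-t}(y,x)$, we may label children so that $w_a^*\ge w_b^*$. Select a heaviest leaf $i(v)$ below each node by the rule $i(v)=i(a)$, and put $j(v)=i(b)$. Then $v\mapsto j(v)$ is a bijection from the internal nodes onto the leaves other than $i(\mathrm{root})$. Write

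$$\theta_v=\frac{w_v^*}{W_v},\qquad \omega_v=\frac{W_aW_b}{W_v},\qquad q_v^{(l)}=\sum_{i\text{ below }v}\Big(\frac{w_i}{W_v}\Big)^l\ge\theta_v^l.$$

With this notation,

$$\chi(T)-w^*=\sum_v\omega_v\theta_a\theta_b=\sum_vw_{j(v)}\theta_v,\tag{4}$$

so $\chi(T)\le1$. Summing the identity $W_vq_v^{(2)}=W_aq_a^{(2)}+W_bq_b^{(2)}-\omega_v(q_a^{(2)}+q_b^{(2)})$ gives

$$\sum_v\omega_v\big(q_a^{(2)}+q_b^{(2)}\big)\le1.\tag{5}$$

Finally, if $Y_v'$ is computed from other data $X_i'\in B$, then induction on (1) gives

$$\Phi(Y_v,Y_v')\le\sum_{i\text{ below }v}\frac{w_i}{W_v}\Phi(X_i,X_i').\tag{6}$$

### 3.1 THEORETICAL GUARANTEES

We begin with the bias for concentrated data. Let $\hat G_t$ be the sum of the terms of bidegree $(2,2)$, $(3,2)$ and $(2,3)$ in the Taylor series of $G_t(x,y)$ at the origin. Let $s_v=\sum_{i\text{ below }v}w_i\tilde X_i/W_v$ be the linear average at $v$.

**Theorem 3.1 (Bias).** *Let $\mu$ be an interior point of $B$, let $\xi$ be a bounded centered random vector in $T_\mu\mathcal M$, and let $X=\exp_\mu(\varepsilon\xi)$. For all small $\varepsilon>0$ and every weighted tree,*

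$$\log_\mu\hat\mu_T=s_{\rm root}+O(\varepsilon^3),\qquad \mathbb E\log_\mu\hat\mu_T=\sum_v\omega_v\,\mathbb E\,\hat G_{t_v}(s_a,s_b)+O(\varepsilon^6).$$

*The range of $\varepsilon$ and the constants may depend on $\mu$ and the law of $\xi$, but not on $n$ or $T$.*

*Proof.* Let $\Gamma$ be the Christoffel form in normal coordinates. The curve $u(s)=\tilde\alpha_s(x,y)$ solves $u''=-\Gamma(u)(u',u')$. Hence

$$G_t(x,y)=\int_0^1\frac{\min(s,t)(1-\max(s,t))}{t(1-t)}\,\Gamma(u(s))(u'(s),u'(s))\,ds,\tag{7}$$

where the kernel is nonnegative and has integral $\frac12$. We have $\Gamma(0)=0$, and $u'$ vanishes when $x=y$. So near the origin

$$G_t(x,y)=\Theta_t(x,y)[x-y,x-y],$$

where $\Theta_t$ is a symmetric bilinear map, $\Theta_t(0,0)=0$, and the derivatives of $\Theta_t$ in $(x,y)$ are bounded uniformly in $t$.

Put $u_v=\tilde Y_v$. Small balls are convex, so $u_v=O(\varepsilon)$. Strong convexity of $d^2(\mu,\cdot)$ near $\mu$ gives

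$$W_v|u_v|^2\le W_a|u_a|^2+W_b|u_b|^2-c\,\omega_v|u_a-u_b|^2.$$

Sum this inequality, and also (2), over the subtree rooted at any node $v_0$:

$$\sum_{v\preceq v_0}\omega_v|u_a-u_b|^2\le CW_{v_0}\varepsilon^2,\qquad W_{v_0}(u_{v_0}-s_{v_0})=\sum_{v\preceq v_0}\omega_vG_{t_v}(u_a,u_b).\tag{8}$$

Since $\Theta_t=O(\varepsilon)$, it follows that $u_v-s_v=O(\varepsilon^3)$ at every node. This proves the first claim.

Next put $m_v=\mathbb Eu_v$, $z_v=u_v-m_v$ and $\bar m=\max_v|m_v|$, so that $\bar m=O(\varepsilon^3)$. By independence,

$$e_v:=\mathbb E|u_a-u_b|^2=|m_a-m_b|^2+\mathbb E|z_a|^2+\mathbb E|z_b|^2.$$

We claim that

$$|\mathbb E\,G_t(u_a,u_b)-\mathbb E\,G_t(z_a,z_b)|\le C\bar m\,e_v.$$

With $\Delta=m_a-m_b$ and $\zeta=z_a-z_b$, the difference is the sum of three terms.

- The term $\mathbb E\,\Theta_t(u_a,u_b)[\Delta,\Delta]$ is $O((\bar m+e_v)|\Delta|^2)$, by Taylor expansion about the means. This suffices because $|\Delta|^2\le\min(e_v,4\bar m^2)$.
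- The cross term equals $2\mathbb E(\Theta_t(u_a,u_b)-\Theta_t(m_a,m_b))[\Delta,\zeta]$, which is $O(|\Delta|e_v)$.
- The term $\mathbb E(\Theta_t(u_a,u_b)-\Theta_t(z_a,z_b))[\zeta,\zeta]$ is $O(\bar me_v)$.

Expanding $\Theta_t$ to degree three shows that $G_t(z_a,z_b)$ differs from its Taylor polynomial of degree five by $O(\varepsilon^4|\zeta|^2)$. By (3), each monomial of that polynomial has positive degree in both arguments. Monomials that are linear in one argument have mean zero, because $z_a,z_b$ are independent and centered. Therefore

$$\mathbb E\,G_t(u_a,u_b)=\mathbb E\,\hat G_t(z_a,z_b)+O\big((\bar m+\varepsilon^4)e_v\big).\tag{9}$$

The right side is $O(\varepsilon^2e_v)$, so (8) improves the bound on $\bar m$ to $O(\varepsilon^4)$. By (8) again, the errors in (9), weighted by $\omega_v$, sum to $O(\varepsilon^6)$.

It remains to replace $z$ by $s$. Both are $O(\varepsilon)$ and they differ by $O(\varepsilon^3)$, so their second and third moment tensors differ by $O(\varepsilon^4)$. The expectation of $\hat G_t$ is bilinear in the moment tensors of its two independent arguments. Replacing $z_a$ by $s_a$ therefore costs $O(\varepsilon^4e_v)$. Then replacing $z_b$ by $s_b$ costs $O(\varepsilon^4\mathbb E|s_a|^2)=O(\varepsilon^6q_a^{(2)})$. By (8) and (5), the weighted total is $O(\varepsilon^6)$. □

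We now state the main result. Let $\mathcal R(T)=\sup_P\mathbb E\,d^2(\hat\mu_T,\mu)$, where $P$ ranges over all laws on $B$.

**Theorem 3.2 (Consistency).** *Suppose that Assumption 2.1 holds and that the curvature tensor is not identically zero on $B$. Then every weighted tree satisfies*

$$c\,\chi(T)^{60}\le\mathcal R(T)\le C\,\chi(T)^{2/p^2}.$$

*For any sequence of weighted trees $T_n$, the following are equivalent.*

1. *$\chi(T_n)\to0$.*
2. *$\hat\mu_{T_n}\to\mu$ in mean square, uniformly over all laws on $B$.*
3. *$\hat\mu_{T_n}\to\mu$ in probability for each law on $B$ that has a smooth density.*

*Proof.* **Upper bound.** We compare $Y_v$ with the point $Z_v=\exp_\mu(\theta_v\tilde X_{i(v)})\in B$, which retains only the heaviest observation below $v$. Let $D_v=\mathbb E\,\Phi(Y_v,Z_v)$. This is zero at the leaves.

Fix an internal node $v$, and write $t=t_v$, $j=j(v)$ and $\tau=w_j/W_v\le\theta_v$. Since $(1-t)\theta_a=\theta_v$ and $t\theta_b=\tau$, equations (2) and (3) give

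$$\tilde\alpha_t(\tilde Z_a,\tilde Z_b)=\tilde Z_v+\tau\tilde X_j+O(\tau\theta_v).$$

Let $g(y)$ be the gradient of $z\mapsto\Phi(y,\exp_\mu z)$ at $z=0$. Extend this function of $z$ beyond $\log_\mu B$ by a smooth cutoff. Since $\tilde Z_v=O(\theta_v)$, Taylor's formula yields

$$\Phi(Y_v,\alpha_t(Z_a,Z_b))=\Phi(Y_v,Z_v)+\tau\langle g(Y_v),\tilde X_j\rangle+O(\tau\theta_v).\tag{10}$$

Let $Y_v'$ be computed with $X_j$ replaced by $\mu$. It is independent of the centered vector $\tilde X_j$, and (6) gives $d(Y_v,Y_v')\le C\tau^{1/p}$. As $g$ is Lipschitz,

$$|\mathbb E\langle g(Y_v),\tilde X_j\rangle|=|\mathbb E\langle g(Y_v)-g(Y_v'),\tilde X_j\rangle|\le C\theta_v^{1/p}.$$

By (1), the left side of (10) has expectation at most $(1-t)D_a+tD_b$. Hence

$$W_vD_v\le W_aD_a+W_bD_b+Cw_{j(v)}\theta_v^{1/p}.$$

Summing over $v$ and using Jensen's inequality with (4), we get $D_{\rm root}\le C\chi(T)^{1/p}$. Also $d(Z_{\rm root},\mu)\le Cw^*$. Thus $\mathbb E\,d^p(\hat\mu_T,\mu)\le C\chi(T)^{1/p}$, and the upper bound follows.

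**Lower bound.** For each $\delta\in(0,1]$ we construct a single law, with a smooth density, such that

$$\mathbb E\,d^2(\hat\mu_T,\mu)\ge c\,\delta^{60}\quad\text{for every }T\text{ with }\chi(T)\ge\delta.\tag{11}$$

Lemma A.1 provides $\mu$, $\xi$ and a unit vector $e$ such that, at every node of every tree,

$$\langle\mathbb E\,\hat G_{t_v}(s_a,s_b),e\rangle\ge c\,\varepsilon^5\theta_a^3\theta_b^2.\tag{12}$$

In particular, the biases created at different nodes cannot cancel. By (4) and Hölder's inequality,

$$\chi(T)-w^*\le\Big(\sum_v\omega_v\theta_a^3\theta_b^2\Big)^{1/5}\Big(\sum_v\omega_v\theta_a^2\Big)^{1/5}\Big(\sum_v\omega_v\theta_b\Big)^{3/5}.$$

The second factor is at most one by (5). The third is at most one because $\omega_v\theta_b\le w_{j(v)}$. The two parts of Theorem 3.1 now give

$$|\mathbb E\log_\mu\hat\mu_T|\ge c\,\varepsilon^5(\chi(T)-w^*)^5-C\varepsilon^6,\qquad \|\log_\mu\hat\mu_T\|_{L^2}\ge c\,\varepsilon w^*-C\varepsilon^3.$$

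Take $\varepsilon=c_0\delta^5$ with $c_0$ small. Use the first inequality if $w^*\le\delta/2$, and the second otherwise. In both cases $\|d(\hat\mu_T,\mu)\|_{L^2}\ge c\,\delta^{30}$.

To obtain a smooth density, add to $\varepsilon\xi$ an independent centered vector with a smooth density supported in the ball of radius $\eta$. The Fréchet mean remains $\mu$. By (6), $\hat\mu_T$ moves by at most $C\eta$, whatever the tree. Taking $\eta$ to be a small multiple of $\delta^{30}$ proves (11).

The choice $\delta=\chi(T)$ gives the lower bound on $\mathcal R(T)$. The upper bound shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, then (11) applies along a subsequence with a fixed $\delta$. Distances in $B$ are bounded, so 3 fails. □

### 3.2 EQUAL WEIGHTS

Suppose now that $n\ge2$ and $w_i=1/n$, and let $n_v$ be the number of leaves below $v$. Then $\chi(T)=(1+\sum_v1/n_v)/n$. A *cherry* is a node whose two children are leaves. Let $\operatorname{ch}(T)$ be the number of cherries.

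**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, let $T_n$ have $n$ equally weighted leaves.*

1. *The estimator is consistent for all laws on $B$ if and only if $\operatorname{ch}(T_n)=o(n)$. In that case it converges almost surely.*
2. *If $T_n$ has depth $\log_2n+O(1)$, the estimator is inconsistent for some law with a smooth density. In particular, RFME is inconsistent.*
3. *For any integers $m_n\to\infty$ with $2\le m_n\le n$, there are almost surely consistent trees of depth at most $\log_2n+m_n$.*

*Proof.* Write $k=\operatorname{ch}(T_n)$. Internal nodes of the same size have disjoint subtrees, each containing a cherry. So there are at most $k$ internal nodes of each size. Splitting $\sum_v1/n_v$ at size $\lceil n/k\rceil$ gives

$$\frac k{2n}\le\chi(T_n)\le\frac kn\Big(2+\log\frac{2n}k\Big).$$

This proves the equivalence in part 1.

For almost sure convergence, fix $\eta>0$. For large $n$, the set $A_n\subset B^n$ of samples with error at most $\eta$ has probability at least $\frac12$. Apply McDiarmid's inequality to the Hamming distance from the sample to $A_n$. The lower tail shows that its mean is at most $\sqrt n$. The upper tail then shows that it exceeds $2\sqrt{n\log n}$ with probability at most $n^{-2}$. Outside this event, (6) bounds the error by $\eta+C(n^{-1}\log n)^{1/(2p)}$. The Borel–Cantelli lemma completes part 1.

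For part 2, let the depth be at most $\log_2n+L$, with $L$ an integer. A leaf whose parent has height at least $L+2$ has depth at most $\log_2n-1$. By Kraft's inequality there are at most $n/2$ such leaves. The other leaves have at least $n/4$ distinct parents, each of size at most $2^{L+1}$. Hence $\chi(T_n)\ge2^{-L-3}$.

For part 3, run the iFME on blocks of size $m_n$, the last possibly shorter, and merge the results along a balanced tree. There are at most $\lceil n/m_n\rceil$ cherries. □

In nonpositive curvature, the number of cherries also gives an explicit bound that needs neither smoothness nor bounded support. The case $\operatorname{ch}(T)=1$ is the theorem of Sturm [2003], whose argument we extend.

**Proposition 3.4.** *For any law of finite variance on a complete separable CAT(0) space, and any equally weighted tree, $\mathbb E\,d^2(\hat\mu_T,\mu)\le\sigma^2\operatorname{ch}(T)/n$.*

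*Proof.* Let $E_v=\mathbb E\,d^2(Y_v,\mu)$. Let $k_v$ count the cherries in the subtree at $v$, with the convention $k_v=1$ at a leaf. We show by induction that $n_vE_v\le\sigma^2k_v$.

If both children are internal, convexity gives $n_vE_v\le n_aE_a+n_bE_b$, and $k_v=k_a+k_b$.

Otherwise let $b$ be a leaf, so that $k_v=k_a\ge1$ and $t=1/n_v$. The variance inequality [Sturm, 2003] gives $\mathbb E\,d^2(Y_a,Y_b)\ge E_a+\sigma^2$. By the CAT(0) inequality,

$$E_v\le(1-t)E_a+t\sigma^2-t(1-t)(E_a+\sigma^2)=(1-t)^2E_a+t^2\sigma^2.$$

Thus $n_vE_v\le(1-t)n_aE_a+t\sigma^2\le\sigma^2k_v$. □

## 4 EXTRAPOLATED RECURSIVE MEAN ALGORITHM

Consistency requires little depth, but the parametric rate requires much more. A weighted tree of depth $D$ has $\sum_vW_v\le D$, so the Cauchy–Schwarz inequality gives

$$\chi(T)\ge(w^*)^2+\sum_v\frac{w_{j(v)}^2}{W_v}\ge\frac1{1+D}.$$

By Theorem 3.2, on a non-flat ball the bound $\mathcal R(T_n)=O(1/n)$ forces depth $\Omega(n^{1/60})$, whatever the weights.

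This barrier disappears if a few merges near the root use parameters $t>1$. In Algorithm 1, short sequential blocks produce a bias that has an expansion in the inverse block length. A balanced tree reduces the variance and preserves the form of this expansion. Extrapolation then cancels the leading terms.

---

**Algorithm 1** Extrapolated Recursive Fréchet Mean Estimator

1. Given $\lambda>0$ and integers $k,K,Q\ge2$, set $N=\lfloor(1-1/k)\log_2n\rfloor$ and $m=\lfloor n/(K(1+Q)^{k-1}2^N)\rfloor$.
2. A *block of scale $l$* takes $Kl$ fresh observations and returns $U_{Kl}$. Here $U_1=X_1$ and $U_j=\alpha_{t_j}(U_{j-1},X_j)$, with $t_j=\min\{1,4pk/j\}$ for $j\le l$ and $t_j=1/(\lambda j)$ for $j>l$.
3. To form $S_0(l)$, merge $2^N$ blocks of scale $l$ by midpoints along a complete binary tree.
4. For $1\le i<k$, let $S_i(l)=\alpha_{\tau_i}(S_{i-1}(l),S_{i-1}(Ql))$ with $\tau_i=Q^i/(Q^i-1)$. The two arguments use disjoint data.
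5. Output $S_{k-1}(m)$.

---

The algorithm is defined for all large $n$. Like RFME, it is a binary tree whose parameters do not depend on the data. It uses at most $n-1$ geodesic operations, and it uses each observation and each intermediate value at most once.

**Theorem 4.1 (Parametric rate).** *Under Assumption 2.1, fix $\lambda>0$. The integers $k,K,Q$ can be chosen as functions of $n$ so that Algorithm 1 has depth $n^{o(1)}$ and its output $\hat\mu_n$ satisfies*

$$\mathbb E\,d^2(\hat\mu_n,\mu)\le\frac{\sigma^2/\lambda^2+o(1)}n,$$

*uniformly over all laws on $B$ with $H\succeq\lambda I$. Every law on $B$ satisfies this condition with $\lambda=1/p$, and with $\lambda=1$ if the curvature is nonpositive.*

*Proof.* See Appendix B. □

When $H=\lambda I$, the constant $\sigma^2/\lambda^2$ is the trace of the asymptotic covariance of the empirical Fréchet mean [Bhattacharya and Patrangenaru, 2005].

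## 5 EXAMPLES

### 5.1 UNIT SPHERE

Let $e_1,e_2$ be orthonormal in $T_\mu S^2$, and set

$$\xi=\eta_1e_1+\eta_2(e_1+e_2).\tag{13}$$

Here $\eta_1$ equals $2$ or $-1$ with probabilities $\frac13$ and $\frac23$, and $\eta_2$ is an independent uniform sign. For small $\varepsilon$, the four-point law of $\exp_\mu(\varepsilon\xi)$ has Fréchet mean $\mu$. For RFME with $n=2^k$, Theorem 3.1 and formula (14) in Appendix A give

$$\langle\mathbb E\log_\mu\hat\mu_T,e_2\rangle=-\frac{17}{180}\,\varepsilon^5\sum_{l=0}^{k-1}8^{-l}+O(\varepsilon^6)=-\frac{34}{315}(1-n^{-3})\,\varepsilon^5+O(\varepsilon^6),$$

uniformly in $n$. So the midpoint of two observations is already biased, and the bias persists as $n\to\infty$.

The unbiasedness proof of Wang and Soto [2026] takes expectations in the tangent space at a point of the geodesic between two observations. It treats that point as fixed, although it depends on the observations. Their consistency proof relies on this step.

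### 5.2 ROTATIONS AND SHAPES

Corollary 3.3 applies equally to $SO(3)$ and to Kendall's planar shape spaces with at least three landmarks, since none of these is flat. This does not conflict with the experiments of Wang and Soto [2026]. Each of their simulated laws is invariant under a group of isometries that fixes $\mu$ and fixes no nonzero vector of $T_\mu\mathcal M$. Such symmetry forces $\mathbb E\log_\mu\hat\mu_T=0$. For concentrated data without symmetry, Theorem 3.1 shows that the bias is small.

## 6 DISCUSSION

On a curved ball, consistency of pairwise geodesic averaging depends only on the index $\chi(T)$. The balanced tree fails because nearly every observation is first merged with another raw observation. Short sequential runs at the bottom of the tree restore consistency, and extrapolation at the top restores the parametric rate.

The consistency criterion is exact, but we do not claim that the exponents in Theorem 3.2 are sharp. Theorem 4.1 is asymptotic and relies on smoothness of the metric, and its lower-order terms may be large. It answers, for geodesic merging on smooth manifolds, the analogue of the question of Brunel and Serres [2025] on parallel runs. It does not cover singular CAT($\kappa$) spaces. We also leave open whether a tree of polylogarithmic depth can attain risk $O(1/n)$.

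## References

B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139:655–673, 2011.

M. Arnaudon, C. Dombry, A. Phan, and L. Yang. Stochastic algorithms for computing means of probability measures. *Stochastic Process. Appl.*, 122:1437–1455, 2012.

R. Bhattacharya and V. Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.*, 33, 2005.

Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.

V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48, 2020.

A. Durmus, P. Jiménez, É. Moulines, and S. Said. On Riemannian stochastic approximation schemes with fixed step-size. arXiv:2102.07586, 2021.

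A. Es-Sahib and H. Heinich. Barycentre canonique pour un espace métrique à courbure négative. *Séminaire de Probabilités XXXIII*, 1999.

N. Frikha and L. Huang. A multi-step Richardson–Romberg extrapolation method for stochastic approximation. arXiv:1409.4748, 2014.

W. B. Gragg. On extrapolation algorithms for ordinary initial value problems. *SIAM J. Numer. Anal.*, 2, 1965.

S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30:509–541, 1977.

W. S. Kendall. Convexity and the hemisphere. *J. London Math. Soc.*, 43, 1991.

X. Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418, 2019.

H. Salehian, R. Chakraborty, E. Ofori, D. Vaillancourt, and B. C. Vemuri. An efficient recursive estimator of the Fréchet mean on a hypersphere with applications to medical image analysis. *Mathematical Foundations of Computational Anatomy*, 2015.

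K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338:357–390, 2003.

C. Wang and C. J. Soto. Recursive Fréchet mean estimation. *UAI*, PMLR 337:7103–7120, 2026.

T. Yokota. Convex functions and barycenter on CAT(1)-spaces of small radii. *J. Math. Soc. Japan*, 68:1297–1323, 2016.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.*, 14, 2013.

## A RIEMANNIAN GEOMETRY

**Lemma A.1.** *Suppose that $R$ is not identically zero on $B$. Then there are an interior point $\mu$, a nonzero bounded centered random vector $\xi\in T_\mu\mathcal M$, a unit vector $e$ and $c>0$ such that (12) holds for all small $\varepsilon$, at every node of every weighted tree.*

*Proof.* For $l=2,3$, independence and centering give $\mathbb Es_v^{\otimes l}=\varepsilon^lq_v^{(l)}\mathbb E\xi^{\otimes l}$.

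We first compute the $(2,2)$ term. Put $\Lambda(x,y)=(\nabla_xR)(x,y)y$. The second Bianchi identity gives

$$\langle\Lambda(x,y)+\Lambda(y,x),w\rangle=\langle(\nabla_wR)(x,y)y,x\rangle.$$

The metric in normal coordinates has the standard expansion

$$g_u(z,z)=|z|^2-\tfrac13\langle R(z,u)u,z\rangle-\tfrac16\langle(\nabla_uR)(z,u)u,z\rangle+O(|u|^4|z|^2).$$

Its cubic term contributes $\frac16\langle\Lambda(u,z)-\Lambda(z,u),w\rangle$ to $\partial_zg(z,w)$, and $-\frac16\langle3\Lambda(u,z)+\Lambda(z,u),w\rangle$ to $\partial_wg(z,z)$. The part of $\Gamma(u)(z,z)$ that is quadratic in $u$ is therefore

$$\tfrac5{12}\Lambda(u,z)-\tfrac1{12}\Lambda(z,u).$$

The geodesic differs from the straight segment by terms of degree at least three. So the quartic part of (7) is found by substituting $u=(1-s)x+sy$ and $z=y-x$ in this expression. The $(2,2)$ parts of $\Lambda(u,z)$ and $\Lambda(z,u)$ are, respectively,

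$$(1-s)\Lambda(x,y)+s\Lambda(y,x)\qquad\text{and}\qquad(1-s)\Lambda(y,x)+s\Lambda(x,y).$$

At $(x,y)=(s_a,s_b)$, both have expectation $\varepsilon^4q_a^{(2)}q_b^{(2)}\beta$. Here $\beta=\mathbb E\Lambda(\xi,\xi')$, with $\xi'$ an independent copy of $\xi$. Since the kernel in (7) has integral $\frac12$, the $(2,2)$ term of $\mathbb E\,\hat G_t(s_a,s_b)$ is

$$\tfrac16\,\varepsilon^4q_a^{(2)}q_b^{(2)}\beta.$$

**Case 1: $\nabla R\ne0$ at some interior point $\mu$.** Choose $w$ with $\nabla_wR\ne0$. This tensor has the symmetries of a curvature tensor, so $\langle(\nabla_wR)(x,y)y,x\rangle\ne0$ for some $x,y$. Let $\xi=\pm x\pm y$ with independent uniform signs. Then $\beta=\Lambda(x,y)+\Lambda(y,x)\ne0$, and the third moments of $\xi$ vanish. Thus (12) holds with $e=\beta/|\beta|$.

**Case 2: $\nabla R=0$ on the interior of $B$.** Here $\beta=0$. Choose an interior point $\mu$ where $R\neq0$. Let $e_1,e_2$ be an orthonormal basis of a plane at which the sectional curvature at $\mu$ attains a nonzero extremum $\kappa_0$. The first-order conditions for an extremum are

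$$R(e_1,e_2)e_2=\kappa_0e_1,\qquad R(e_2,e_1)e_1=\kappa_0e_2.$$

So the plane is invariant under $R$. In a locally symmetric space, such a plane exponentiates locally to a totally geodesic surface [Helgason, 1978, Ch. IV, Theorem 7.2]. This surface is locally symmetric, so it has constant curvature $\kappa_0$, and we may compute inside it.

Take $\xi$ as in (13). Then $\mathbb E\xi^{\otimes3}=2e_1^{\otimes3}$ and $\mathbb E\xi_1\xi_2=1$. In the $(3,2)$ part of $G_t(x,y)$, only monomials containing $x_1^3$ contribute to the expectation. By reflection in the first axis, the only such monomial in the $e_2$ component is $x_1^3y_1y_2$.

To find its coefficient, let $\varphi(z)=\sin(\sqrt{\kappa_0}z)/(\sqrt{\kappa_0}z)$, read as a power series if $\kappa_0<0$. A normal Jacobi field that vanishes at the start of a geodesic is proportional to $z\varphi(z)$ at arc length $z$. Also, the coordinate vector $e_2$ has length $\varphi(z)$ at the point $ze_1$. Hence

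$$\frac{\partial}{\partial y_2}\Big|_{y_2=0}\langle\tilde\alpha_t(x_1e_1,y),e_2\rangle=t\,\frac{\varphi(y_1)\,\varphi(t(y_1-x_1))}{\varphi(y_1-x_1)\,\varphi((1-t)x_1+ty_1)}.$$

We have $\log\varphi(z)=-\kappa_0z^2/6-\kappa_0^2z^4/180+O(z^6)$. The logarithm of the fraction therefore has quadratic part $\kappa_0(1-t)(x_1^2-x_1y_1)/3$, and its $x_1^3y_1$ coefficient is $-\kappa_0^2(1-t)(1+3t^2)/45$. After exponentiating, the $x_1^3y_1$ coefficient of the fraction is

$$-\kappa_0^2\Big(\frac{(1-t)^2}9+\frac{(1-t)(1+3t^2)}{45}\Big)=-\frac{\kappa_0^2}{45}(1-t)\gamma(t),\qquad\gamma(t)=6-5t+3t^2.$$

The $(2,3)$ part follows from $G_t(x,y)=G_{1-t}(y,x)$. Altogether,

$$\langle\mathbb E\,\hat G_t(s_a,s_b),e_2\rangle=-\frac{2\kappa_0^2}{45}\,\varepsilon^5\Big(\gamma(t)\,q_a^{(3)}q_b^{(2)}+\gamma(1-t)\,q_a^{(2)}q_b^{(3)}\Big).\tag{14}$$

Since $\gamma\ge3$ on $[0,1]$, inequality (12) holds with $e=-e_2$. □

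## B ADDITIONAL PROOF

*Proof of Theorem 4.1.* We first fix $k,K,Q$ and let $n\to\infty$. Then $m\asymp n^{1/k}$, $N=O(\log n)$, and the depth is $O(n^{1/k})$. The number of observations used is

$$Km2^N(1+Q)^{k-1}=(1-o(1))\,n.\tag{15}$$

All scales $l$ lie between $m$ and $Q^{k-1}m$. Constants may now depend on $k,K,Q,\lambda$. They do not depend on $P$, because the geometric maps involved have bounded derivatives uniformly in $\mu\in B$.

**Step 1: Drift and moment bounds.** Let $\psi=\Psi(\cdot,\mu)$ and $V(y)=\mathbb E\log_yX$. By (1),

$$\Phi(\alpha_t(y,X),\alpha_t(\mu,X))\le(1-t)\Phi(y,\mu).$$

Differentiate at $t=0$ and take expectations. The derivative in the second argument drops out because $\mathbb E\log_\mu X=0$. This leaves

$$\langle\nabla\psi,V\rangle\le-\tfrac2p\,\psi.$$

In normal coordinates, $V(u)=-Hu+O(|u|^2)$, and $\psi$ is a positive multiple of $|u|^2$ up to $O(|u|^3)$. Hence $H\succeq I/p$. In nonpositive curvature, Hessian comparison gives $H\succeq I$. This proves the last sentence of the theorem.

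The increment $\Delta=\psi(\alpha_t(y,X))-\psi(y)$ satisfies $|\Delta|\le C(t\sqrt{\psi}+t^2)$ and $\mathbb E\Delta\le-2t\psi/p+Ct^2$, where $\psi=\psi(y)$. For each integer $s\ge1$, the binomial theorem and Young's inequality give

$$\mathbb E(\psi+\Delta)^s\le(1-2st/p)\psi^s+C_s(t^2\psi^{s-1}+t^{2s})\le(1-st/p)\psi^s+C_s't^{s+1}.$$

Apply this within a block, and write $u_j=\tilde U_j$. For $4pk\le j\le l$ the contraction factor is $1-4sk/j$, and $4sk>s$. For $j>l$ the additive terms sum to $O(l^{-s})$. Therefore

$$\mathbb E|u_j|^{2s}\le C_s\min(j,l)^{-s},\qquad j\le Kl,\tag{16}$$

with $C_s$ independent of $K$ and $Q$.

For the second moment we need the constant. At $u=0$, the second $t$-derivative of $|\tilde\alpha_t(u,x)|^2$ equals $2|x|^2$. Taylor's formula in $t$ then gives

$$\mathbb E|\tilde\alpha_t(u,\tilde X)|^2\le(1-2\lambda t)|u|^2+t^2\sigma^2+C(t|u|^3+t^2|u|).$$

For $l<j\le Kl$ it follows that

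$$j^2\,\mathbb E|u_j|^2\le(j-1)^2\,\mathbb E|u_{j-1}|^2+\sigma^2/\lambda^2+O(l^{-1/2}).$$

Summing over $j$ and using (16) at $j=l$, we obtain

$$Kl\;\mathbb E|u_{Kl}|^2\le\nu+o(1),\qquad\nu=\sigma^2/\lambda^2+C_1/K.\tag{17}$$

**Step 2: Expansion of the block moments.** Let $z_j=(\mathbb Eu_j^{\otimes i})_{1\le i<3k}$. We show that there is a polynomial $\Pi$ of degree less than $k$, independent of $l$, with bounded coefficients and $\Pi(0)=0$, such that

$$z_{Kl}=\Pi(1/l)+O(l^{-k}).\tag{18}$$

The function $t^{-1}(\mathbb E\,\tilde\alpha_t(u,\tilde X)^{\otimes i}-u^{\otimes i})$ is smooth in $(t,u)$. Expand it in $u$ to degree $3k-1$ and bound the remainder by (16). This gives

$$z_j=z_{j-1}+t_j\big(A(t_j)z_{j-1}+b(t_j)\big)+O(j^{-k-1}),\tag{19}$$

where $A$ and $b$ are smooth with bounded derivatives.

Since $V(u)=-Hu+O(|u|^2)$, we have $b(0)=0$, and $A(0)$ is block upper triangular. Its $i$th diagonal block is

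$$-(H\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes H)\preceq-I/p.$$

Rescale the $i$th block of coordinates by $L^i$, with $L$ a large constant. This makes the off-diagonal blocks small, so we may assume $\langle z,A(0)z\rangle\le-|z|^2/(2p)$.

*First phase, $j\le l$.* Substitute $\pi(1/j)$ for $z_j$ in (19), where $\pi(h)=\sum_{i=1}^{k-1}\pi_ih^i$. Expand in $h=1/j$, using $1/(j-1)=h/(1-h)$. The terms of order $h$ agree because $b(0)=0$. Matching the terms of order $h^{i+1}$ prescribes $(iI+4pkA(0))\pi_i$ in terms of $\pi_1,\dots,\pi_{i-1}$. For $i<k$, this matrix has an inverse of norm at most $1/k$.

So there are bounded $\pi_i$ for which $\pi(1/j)$ satisfies (19). For $j$ larger than a constant, the difference $\epsilon_j=|z_j-\pi(1/j)|$ obeys

$$\epsilon_j\le(1-2k/j+C/j^2)\,\epsilon_{j-1}+Cj^{-k-1}.$$

Hence $z_l=\pi(1/l)+O(l^{-k})$.

*Second phase, $l<j\le Kl$.* We use the classical expansion of the error of a one-step method [Gragg, 1965]. Put $h=1/l$ and $s=jh\in[1,K]$, so that $t_j=h/(\lambda s)$. Substitute $\sum_{i=1}^{k-1}h^iy_i(s)$ for $z_j$. Matching the terms of order $h^{i+1}$ gives a linear differential equation

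$$y_i'(s)=\frac{A(0)}{\lambda s}\,y_i(s)+r_i(s),$$

where $r_i$ is smooth and is determined by $y_1,\dots,y_{i-1}$. Solve these equations successively with $y_i(1)=\pi_i$.

The resulting sequence satisfies (19) and starts within $O(l^{-k})$ of $z_l$. There are at most $Kl$ steps. Each multiplies the error by at most $1+C/l$ and adds $O(l^{-k-1})$. This proves (18) with $\Pi(h)=\sum_ih^iy_i(K)$.

**Step 3: The balanced tree.** Let $\rho=m^{-1/3}$. By (16) with $s$ large, a block output lies farther than $\rho$ from $\mu$ with probability $O(n^{-3})$. For the analysis, replace every such output by $\mu$. This preserves (17) and (18). It changes the final risk by $O(n^{-2})$, because there are at most $n$ blocks and the output always lies within a bounded distance of $\mu$.

Let $f_j$ be the map, in normal coordinates, that merges $2^j$ points of the $\rho$-ball by midpoints. All intermediate points stay in that ball. There, both partial derivatives of $\tilde\alpha_{1/2}$ equal $\frac12I+O(\rho)$. Since $N\rho\to0$, the map $f_N$ is Lipschitz in each input with constant $(1+o(1))2^{-N}$. The Efron–Stein inequality and (17) give

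$$\mathbb E|\tilde S_0(l)-\mathbb E\tilde S_0(l)|^2\le\frac{\nu+o(1)}{Kl2^N}.$$

To control the mean, sum the absolute values of all $i$th-order partial derivatives of a component of $f_j$, over ordered $i$-tuples of scalar inputs. Let $M_{j,i}$ be the supremum of this sum over components and inputs. Then $M_{0,1}=1$, and $M_{0,i}=0$ for $i>1$. The chain rule gives

$$M_{j+1,i}\le(1+C\rho)M_{j,i}+C_i\sum_{\mathcal P}\prod_{J\in\mathcal P}M_{j,|J|},$$

where $\mathcal P$ ranges over partitions of $\{1,\dots,i\}$ into at least two parts. Induction on $i$ yields $M_{j,i}\le C_iN^{i-1}$ for $j\le N$.

Thus $f_N$ differs from its Taylor polynomial of degree $3k-1$ at the origin by $O(N^{3k}\rho^{3k})=O(N^{3k}m^{-k})$. The blocks are i.i.d., so the expectation of this Taylor polynomial is a polynomial in the block moments. That polynomial does not depend on $l$, has no constant term, and has coefficients of size $O(N^{3k})$. Composing it with $\Pi$ gives a polynomial $g_0$ of bounded degree, with $g_0(0)=0$ and coefficients $O(N^{3k})$, such that

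$$\mathbb E\tilde S_0(l)=g_0(1/l)+O(N^{3k}m^{-k}).$$

The remainder is $o(n^{-1/2})$. Hence

$$\|\tilde S_0(l)-g_0(1/l)\|_{L^2}\le\frac{\sqrt\nu+o(1)}{\sqrt{Kl2^N}}.\tag{20}$$

**Step 4: Extrapolation.** For $0\le h\le1/m$, define

$$g_i(h)=\tilde\alpha_{\tau_i}\big(g_{i-1}(h),g_{i-1}(h/Q)\big).$$

Near the origin, $\tilde\alpha_\tau(x,y)=(1-\tau)x+\tau y+O(|x||y|)$ for $\tau\in[0,2]$. Moreover $(1-\tau_i)+\tau_iQ^{-i}=0$. So if $g_{i-1}$ vanishes to order $i$ at $h=0$, then $g_i$ vanishes to order $i+1$.

Consequently $g_{k-1}$ vanishes to order $k$. By the chain rule, its $k$th derivative on $[0,1/m]$ is $O(N^C)$. Hence

$$|g_{k-1}(1/m)|=O(N^Cm^{-k})=o(n^{-1/2}).$$

Let $E_i(l)=\|\tilde S_i(l)-g_i(1/l)\|_{L^2}$. All points involved lie within $o(1)$ of the origin, so

$$E_i(l)\le(\tau_i-1+o(1))E_{i-1}(l)+(\tau_i+o(1))E_{i-1}(Ql).$$

We have $\tau_i-1+\tau_iQ^{-1/2}\le1/(\sqrt Q-1)$. Starting from (20) and using (15), we conclude that

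$$n\,\mathbb E\,d^2(\hat\mu_n,\mu)\le\Big(\frac{Q+1}{(\sqrt Q-1)^2}\Big)^{k-1}\Big(\frac{\sigma^2}{\lambda^2}+\frac{C_1}K\Big)+o(1).$$

**Step 5: Choice of parameters.** Recall that $\sigma\le2r$ and that $C_1$ does not depend on $K$ or $Q$. For each $k$, choose $K$ and $Q$ so large that the main term above is at most $\sigma^2/\lambda^2+1/k$ for every law.

Then choose an increasing sequence $n_k$ such that, for all $n\ge n_k$, these parameters give depth at most $n^{2/k}$ and risk at most $(\sigma^2/\lambda^2+2/k)/n$. Using them for $n_k\le n<n_{k+1}$ proves the theorem. □
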